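# A Short Proof of Selection Consistency for Additive Global Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the variable selection and estimation consistency theorem of Yang, Bhattacharjee, Xue and Li for Elastic Net regularized additive Fréchet regression. We work under their irrepresentable, tuning, boundedness, signal strength and regularization scaling conditions. The optimality certificate is built for the population problem, where these conditions apply directly, and convexity transfers it to the sample. The only probabilistic input is the variance of one sample mean, and no empirical covariance operator is estimated or inverted. The proof also relaxes their rate condition $\sqrt n\lambda_2^2/p\to\infty$ to $n\lambda_2^3/p\to\infty$. The constant denoted by $C$ in both their tuning condition and their signal bound is taken to be the same number; an example shows that the theorem fails if the two are unrelated. We also give a short proof of their strong oracle property for sufficiently accurate initial estimators.

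## 1 Introduction

Distributions, covariance matrices and other random objects can be compared through a metric even when they cannot be added. Fréchet regression (Petersen & Müller 2019) relates such responses to covariates, and Tucker et al. (2023) studied variable selection for its global linear form. For nonlinear effects, Yang et al. (2025) model a difference of squared distances as a sum of functions in reproducing kernel Hilbert spaces (RKHS), fitted with an Elastic Net penalty (Zou & Hastie 2005). Their main result, Theorem 4 of that paper, states that the fit recovers the active set with probability tending to one and estimates the active components consistently in a covariance-weighted norm.

For Euclidean covariates, results of this kind rest on the irrepresentable condition (Zhao & Yu 2006). The standard proof is the primal–dual witness construction (Wainwright 2009), which solves the sample problem on the active set and then checks the Karush–Kuhn–Tucker (KKT) conditions on the other coordinates.

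Several extensions to Hilbert spaces are available. Bach (2008) and Suzuki et al. (2011) treat a fixed number of kernels, assuming a range condition on the signal and an invertible correlation operator. The result closest to that of Yang et al. is due to Guo et al. (2023), who allow many more predictors but assume Gaussian predictors and errors. Wu et al. (2026) extend that work to generalized functional linear models. These results require conditions that Yang et al. do not impose.

The standard construction has an inherent cost, however. Its certificate involves the regularized inverse of an empirical covariance operator, while the assumptions concern the population operator. Operator concentration and perturbation bounds are needed to connect the two. Yang et al. describe their own proof as using RKHS versions of the KKT conditions and probability inequalities developed for the purpose. It is deferred to a supplement that was not available to us, so our detailed comparison (Remark 2) is with the standard construction.

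We avoid this cost by building the witness for the population problem. One identity then gives both a strict margin on the inactive coordinates and a small bias on the active ones. The witness is not random, so its failure to satisfy the sample KKT conditions is an average of independent centered vectors. Convexity bounds the effect of this average on the estimator.

The ingredients have precedents. Besides the witness idea, we use the principle that a strictly feasible certificate survives small perturbations, as in Duval & Peyré (2015). Bounding the distance between regularized sample and population minimizers by one sample mean is a known stability argument (Zhang 2001; Steinwart & Christmann 2008, Chapter 5). Population versions of sparse penalized problems also appear in Bach (2008) and De Mol et al. (2009). Our contribution is to show that this stability argument, applied to a population witness, proves the whole selection theorem. No result of these papers is used without proof.

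Section 2 fixes notation and Section 3 recalls the estimators. Section 4 states the results and checks that they cover the consistency theorem of Yang et al. Section 5 concludes. All proofs are in the supplement below, where Sections S1–S3 contain the entire proof of the main theorem.

## 2 Preliminaries

**Notations and Setup.** We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$ and $Y$ lies in a metric space $(\Omega_Y,d_Y)$. The sample average is denoted by $\mathbb E_n$. Covariate $j$ has a kernel $\kappa_j$ with RKHS $\mathcal M_j$. Let $\mathcal M=\bigoplus_{j=1}^p\mathcal M_j$, with Hilbert norm $\|\cdot\|$, and let $\mathcal M_T$ be the subspace of elements that vanish outside $T\subseteq\{1,\dots,p\}$.

Put $\Phi_j=\kappa_j(\cdot,X_j)$ and $\Phi=(\Phi_1,\dots,\Phi_p)$. As usual, $\Phi$ is taken to be strongly measurable. For $f\in\mathcal M$, write
$$
f(X)=\sum_{j=1}^p f_j(X_j)=\langle f,\Phi\rangle,\qquad \|f\|_\infty=\max_j\|f_j\|,\qquad \|f\|_n^2=\mathbb E_n[f(X)^2].
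$$
A maximum over the empty set is zero. The dimension $p$, the distribution and the deterministic tuning parameters may depend on $n$. Quantities called constants do not.

**Covariance Operators.** Let $\Sigma=\mathbb E[\Phi\otimes\Phi]$, so that $\Sigma f=\mathbb E[f(X)\Phi]$, and denote its blocks by $\Sigma_{TT'}$. For a block operator $A$, define
$$
\|A\|_{\infty,\infty}=\sup_{\|h\|_\infty\le1}\|Ah\|_\infty .
$$
Yang et al. use this symbol for the supremum of $\langle h',Ah\rangle$ over $\|h\|_\infty,\|h'\|_\infty\le1$. That quantity equals $\sup_{\|h\|_\infty\le1}\sum_j\|(Ah)_j\|$, so an upper bound on their norm is also an upper bound on ours.

## 3 Methodology

Subsection 3.1 describes the model and the Elastic Net estimator of Yang et al., and Subsection 3.2 describes their folded concave refinement.

### 3.1 Additive Global Fréchet Regression

Fix $y,y_0\in\Omega_Y$ and set $U=d_Y^2(Y,y)-d_Y^2(Y,y_0)$. The model is
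$$
U=f_0(X)+\epsilon,\qquad \mathbb E[\epsilon\mid X]=0,\qquad f_0\in\mathcal M, \tag{1}
$$
and it is assumed throughout. The active set is $S=\{j:f_{0j}\ne0\}$. For $\lambda_1,\lambda_2>0$, let
$$
\mathcal L_n(f)=\tfrac12\mathbb E_n[(U-f(X))^2]+\tfrac{\lambda_2}{2}\|f\|^2,\qquad
\hat f=\arg\min_{f\in\mathcal M}\Big\{\mathcal L_n(f)+\lambda_1\sum_j\|f_j\|\Big\}.
$$
The selected set is $\hat S=\{j:\hat f_j\neq0\}$. We write $\mathcal L$ for the loss with $\mathbb E$ in place of $\mathbb E_n$. The sample and population scores are
$$
g_n(f)=\mathbb E_n[(U-f(X))\Phi],\qquad g(f)=\mathbb E[(U-f(X))\Phi]=\Sigma(f_0-f), \tag{2}
$$
with components $g_{nj}(f)$ and $g_j(f)$. The last equality follows from (1).

### 3.2 Local Linear Approximation

Let $P_{\lambda_1}$ be a nondecreasing concave penalty, with $P'_{\lambda_1}(0)$ denoting its right derivative at zero. For constants $a_1>0$ and $a>a_2>0$, suppose that
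$$
P'_{\lambda_1}(t)\ge a_1\lambda_1\ \text{ for } 0\le t\le a_2\lambda_1,\qquad P'_{\lambda_1}(t)=0\ \text{ for } t\ge a\lambda_1. \tag{3}
$$
Given an initial estimator $f^{\rm init}$, the one-step local linear approximation (LLA) estimator (Zou & Li 2008) and the oracle estimator are
$$
\hat f^{(1)}=\arg\min_{f\in\mathcal M}\Big\{\mathcal L_n(f)+\sum_jP'_{\lambda_1}(\|f_j^{\rm init}\|)\,\|f_j\|\Big\},\qquad
f^*=\arg\min_{f\in\mathcal M_S}\mathcal L_n(f).
$$

## 4 Theoretical Properties

We begin with the optimality conditions in Subsection 4.1. Subsection 4.2 excludes false positives, Subsection 4.3 gives the main theorem, and Subsection 4.4 treats the oracle property.

### 4.1 Optimality of Solutions

The following standard fact is used for both the sample and the population.

**Lemma 1 (KKT Conditions).** *Suppose that the kernels are bounded and $\mathbb E[U^2]<\infty$. For any $T$ and any weights $w_j\ge0$, the function $\mathcal L(f)+\sum_jw_j\|f_j\|$ has a unique minimizer over $\mathcal M_T$. An element $f\in\mathcal M_T$ is this minimizer if and only if, for each $j\in T$, there is $z_j\in\mathcal M_j$ with*
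$$
g_j(f)=\lambda_2f_j+w_jz_j,\qquad \|z_j\|\le1,\qquad \langle z_j,f_j\rangle=\|f_j\|. \tag{4}
$$
*The same holds with $(\mathcal L_n,g_n)$ in place of $(\mathcal L,g)$.*

If $f_j\neq0$, then (4) forces $z_j=f_j/\|f_j\|$, and hence $\|g_j(f)\|=\lambda_2\|f_j\|+w_j$. In particular,
$$
j\in\hat S\quad\Longrightarrow\quad\|g_{nj}(\hat f)\|>\lambda_1. \tag{5}
$$

### 4.2 No False Positives in Variable Selection

Write $R=(\Sigma_{SS}+\lambda_2I)^{-1}$.

**Assumption 1** (Irrepresentable). For a constant $\gamma\in(0,1)$, $\|\Sigma_{S^cS}R\|_{\infty,\infty}\le1-\gamma$.

**Assumption 2** (Scaling of Tuning Parameters). For a constant $C>0$, $\lambda_1/\lambda_2\ge C(1-\gamma)/\gamma$. In addition, $\lambda_1\to0$ and $n\lambda_2^3/p\to\infty$.

**Assumption 3** (Boundedness). There are positive constants $K$, $M$ and $B<C$ such that $\sup_{j,x}\|\kappa_j(\cdot,x)\|\le K$, $\mathbb E[U^2]\le M^2$ and $\|f_0\|_\infty\le B$.

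These follow from Assumptions 4–7 of Yang et al.:

- Their irrepresentable condition implies Assumption 1, by the comparison of norms in Section 2.
- Their tuning condition has the same ratio bound, together with $\lambda_1\to0$ and $\sqrt n\lambda_2^2/p\to\infty$. Hence $\lambda_2\to0$ and $n\lambda_2^3/p=(\sqrt n\lambda_2^2/p)^2\,p/\lambda_2\to\infty$.
- They bound the kernels, $\mathbb E[\epsilon^2]$ and $|S|$, and require $\|f_0\|<C$. We may thus take $B=\|f_0\|$, and $\mathbb E[U^2]\le|S|K^2\|f_0\|^2+\mathbb E[\epsilon^2]$ is bounded. If the signal varies with $n$, we read their uniform bound as $\sup_n\|f_0\|<C$.

**Remark 1.** Yang et al. use the letter $C$ in both the tuning ratio and the signal bound, and we take it to denote the same number. Some such link is necessary. Section S5 gives an example that satisfies their conditions with two unrelated constants, in which an inactive covariate is selected with probability tending to one. Guo et al. (2023) make the corresponding link by normalizing $\|f_0\|_\infty=1$.

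**Theorem 2 (No False Positives).** *Under Assumptions 1–3, with $c=\gamma(1-B/C)>0$,*
$$
\mathbb P(\hat S\not\subseteq S)\le\frac{pK^2M^2}{nc^2\lambda_1^2}\Big(1+\frac K{\sqrt{\lambda_2}}\Big)^2\longrightarrow0 .
$$

This gives Theorem 3 of Yang et al., with an explicit error probability.

### 4.3 Variable Selection Consistency and Estimation Accuracy

Let $D=\operatorname{diag}(\Sigma_{jj}:j\in S)$.

**Assumption 4** (Signal Strength). For a constant $c_0>0$, $\mathbb E[f_{0j}(X_j)^2]\ge c_0$ for every $j\in S$.

**Assumption 5** (Regularization Scaling). $\lambda_1\|DR\|_{\infty,\infty}\to0$.

These are Assumptions 8 and 9 of Yang et al., the second in our smaller norm.

**Theorem 3 (Variable Selection and Estimation Consistency).** *Under Assumptions 1–5,*
$$
\mathbb P(\hat S=S)\to1\qquad\text{and}\qquad\max_{j\in S}\|\Sigma_{jj}(\hat f_j-f_{0j})\|=o_p(1).
$$

Theorem 3 gives both conclusions of Theorem 4 of Yang et al. As in that theorem, the spaces may be infinite-dimensional, $p$ may grow, and the noise needs only a bounded second moment. Their restriction $p=o(\sqrt n)$ and their sparsity invariance assumption are not needed.

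**Remark 2.** To see what the proof removes, let $\hat\Sigma=\mathbb E_n[\Phi\otimes\Phi]$ and $\xi=\mathbb E_n[\epsilon\Phi]$. For the usual witness, built from the sample, the inactive scores are
$$
\xi_{S^c}+\hat\Sigma_{S^cS}(\hat\Sigma_{SS}+\lambda_2I)^{-1}(\lambda_2f_{0,S}+\lambda_1z_S-\xi_S),
$$
where $z_S$ is random. Working from this formula, one bounds the noise terms and the deviations of both empirical operators. One then perturbs the inverse to transfer Assumption 1 to the sample, and does so again for Assumption 5. In our proof these steps are replaced by the variance bound (S.4) and the convexity inequality (S.5). Assumptions 1 and 5 are each applied once, as written.

### 4.4 Strong Oracle Property via LLA Algorithm

Put $a_0=\min(1,a_2)$.

**Theorem 4 (Strong Oracle Property).** *Suppose that the three bounds in Assumption 3 hold, with any constant $B$, that the penalty satisfies (3), and that $\|f_{0j}\|>(a+1)\lambda_1$ for all $j\in S$.*

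*(a) Let $f^{\rm init}$ be the ridge estimator $\arg\min_{\mathcal M}\mathcal L_n$. Suppose that $|S|$ is bounded, $\lambda_2=O(\lambda_1)$ and $p/\sqrt n=o(\lambda_1)$. If $\|f^{\rm init}-f_0\|_\infty=o_p(\lambda_1)$, then $\mathbb P(\hat f^{(1)}=f^*)\to1$.*

*(b) For any initial estimator, including the Elastic Net, $\hat f^{(1)}=f^*$ on the event where $\|f^{\rm init}-f_0\|_\infty\le a_0\lambda_1$ and $\max_{j\notin S}\|\nabla_j\mathcal L_n(f^*)\|\le a_1\lambda_1$.*

The conditions on $|S|$, $\lambda_2$ and $p$ in (a) follow from Assumptions 5 and 7 of Yang et al. Theorem 4 therefore gives their Theorem 5, with the ridge initializer understood to use the parameter $\lambda_2$. As in that theorem, the accuracy of the initializer is a hypothesis. We neither use nor assert their separate lemmas on initialization. Part (b) follows the argument of Fan et al. (2014).

## 5 Conclusion

Under Assumptions 1–5, selection consistency for additive global Fréchet regression reduces to a population identity, a variance bound and the monotonicity of subgradients. The ridge penalty makes the solution stable enough that the assumptions never need to be verified for the empirical covariance operator. The argument covers the dimensions considered by Yang et al., but it requires $p=o(n)$. It does not reach the ultra-high-dimensional regime that Guo et al. (2023) treat under Gaussian assumptions.

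## Supplementary Material

### S1 Proof of Lemma 1

The objective is continuous and strongly convex on the Hilbert space $\mathcal M_T$, so it has a unique minimizer. By convexity, $f$ is the minimizer exactly when all one-sided directional derivatives at $f$ are nonnegative. The derivative in direction $h\in\mathcal M_T$ is the sum over $j\in T$ of
$$
\big\langle\lambda_2f_j+w_jf_j/\|f_j\|-g_j(f),\,h_j\big\rangle\ \text{ if }f_j\ne0,\qquad
w_j\|h_j\|-\langle g_j(f),h_j\rangle\ \text{ if }f_j=0 .
$$
The first expression is nonnegative for all $h_j$ exactly when $g_j(f)=\lambda_2f_j+w_jf_j/\|f_j\|$. The second is nonnegative for all $h_j$ exactly when $\|g_j(f)\|\le w_j$. These are the two cases of (4). The proof for $\mathcal L_n$ is identical. ∎

### S2 Proof of Theorem 2

**Step 1: the population witness.** Let $\bar f$ minimize $\mathcal L(f)+\lambda_1\sum_j\|f_j\|$ over $\mathcal M_S$, with vectors $\bar z_j$, $j\in S$, as in (4). By (2) and (4),
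$$
\Sigma_{SS}(f_0-\bar f)_S=\lambda_2\bar f_S+\lambda_1\bar z_S .
$$
Adding $\lambda_2(f_0-\bar f)_S$ to both sides gives
$$
(f_0-\bar f)_S=Ru,\qquad u=\lambda_2f_{0,S}+\lambda_1\bar z_S. \tag{S.1}
$$
Assumption 2 says that $(1-\gamma)\lambda_2\le\gamma\lambda_1/C$. Therefore
$$
(1-\gamma)\|u\|_\infty\le(1-\gamma)(\lambda_2B+\lambda_1)\le(1-c)\lambda_1. \tag{S.2}
$$
Since $g(\bar f)_{S^c}=\Sigma_{S^cS}Ru$, Assumption 1 yields
$$
\|g_j(\bar f)\|\le(1-c)\lambda_1\qquad\text{for all } j\notin S. \tag{S.3}
$$
Set $\bar z_j=g_j(\bar f)/\lambda_1$ for $j\notin S$. Then $(\bar f,\bar z)$ satisfies (4), with $w_j=\lambda_1$, for every $j\le p$.

**Step 2: one sample mean.** Let $\eta=g_n(\bar f)-g(\bar f)$. As $\bar f$ is not random, $\eta$ is an average of $n$ independent, identically distributed, centered vectors. Comparing the population objective at $\bar f$ and at $0$ shows that $\mathbb E[(U-\bar f(X))^2]\le\mathbb E[U^2]$. Since $\|\Phi\|^2\le pK^2$,
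$$
\mathbb E\|\eta\|^2\le\frac1n\,\mathbb E\big[(U-\bar f(X))^2\|\Phi\|^2\big]\le\frac{pK^2M^2}{n}. \tag{S.4}
$$

**Step 3: passing to the sample.** Put $\delta=\hat f-\bar f$, and let $\hat z$ be given by Lemma 1 for $\hat f$. Computing $g_n(\hat f)-g(\bar f)$ first from (2) and then from (4) gives
$$
\eta-\mathbb E_n[\delta(X)\Phi]\;=\;g_n(\hat f)-g(\bar f)\;=\;\lambda_2\delta+\lambda_1(\hat z-\bar z).
$$
Take the inner product with $\delta$. For each $j$,
$$
\langle\hat z_j-\bar z_j,\delta_j\rangle=\big(\|\hat f_j\|-\langle\bar z_j,\hat f_j\rangle\big)+\big(\|\bar f_j\|-\langle\hat z_j,\bar f_j\rangle\big)\ge0,
$$
so
$$
\|\delta\|_n^2+\lambda_2\|\delta\|^2\le\|\eta\|\,\|\delta\|. \tag{S.5}
$$
Hence $\|\delta\|\le\|\eta\|/\lambda_2$, and in turn $\|\delta\|_n\le\|\eta\|/\sqrt{\lambda_2}$.

By the Cauchy–Schwarz inequality, $\|\mathbb E_n[\delta(X)\Phi_j]\|\le K\|\delta\|_n$. The first identity of this step and (S.3) now give, simultaneously for all $j\notin S$,
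$$
\|g_{nj}(\hat f)\|\le\|g_j(\bar f)\|+\|\eta\|+K\|\delta\|_n\le(1-c)\lambda_1+\Big(1+\frac K{\sqrt{\lambda_2}}\Big)\|\eta\| .
$$
By (5), the event $\hat S\not\subseteq S$ requires the last term to exceed $c\lambda_1$. Markov's inequality and (S.4) give the stated bound. Since $\lambda_2=O(\lambda_1)$ and $\lambda_1\to0$, that bound is $O\big(p/(n\lambda_2^3)\big)$, which tends to zero. ∎

### S3 Proof of Theorem 3

Let $\Delta=\max_{j\in S}\|\Sigma_{jj}(\hat f_j-f_{0j})\|$. By (S.1), $(\hat f-f_0)_S=\delta_S-Ru$. Each $\Sigma_{jj}$ has operator norm at most $K^2$, so (S.2) and (S.5) give
$$
\Delta\le K^2\|\delta\|+\|DRu\|_\infty\le\frac{K^2\|\eta\|}{\lambda_2}+\frac{\lambda_1\|DR\|_{\infty,\infty}}{1-\gamma}.
$$
The first term is $O_p\big(\sqrt{p/(n\lambda_2^2)}\big)=o_p(1)$ by (S.4) and Assumption 2. The second tends to zero by Assumption 5. Thus $\Delta=o_p(1)$.

If $\hat f_j=0$ for some $j\in S$, then Assumption 4 gives
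$$
c_0\le\mathbb E[f_{0j}(X_j)^2]=\langle f_{0j},\Sigma_{jj}(f_{0j}-\hat f_j)\rangle\le B\Delta .
$$
Hence $\mathbb P(S\not\subseteq\hat S)\le\mathbb P(B\Delta\ge c_0)\to0$. With Theorem 2, this proves $\mathbb P(\hat S=S)\to1$. ∎

### S4 Proof of Theorem 4

**Part (b).** On the stated event, $\|f_j^{\rm init}\|>a\lambda_1$ for $j\in S$, and $\|f_j^{\rm init}\|\le a_2\lambda_1$ for $j\notin S$. By (3), the weights $w_j=P'_{\lambda_1}(\|f_j^{\rm init}\|)$ vanish on $S$ and are at least $a_1\lambda_1$ elsewhere.

For $j\in S$, Lemma 1 applied to the oracle problem gives $g_{nj}(f^*)=\lambda_2f_j^*$. For $j\notin S$, we have $f_j^*=0$ and $\|g_{nj}(f^*)\|=\|\nabla_j\mathcal L_n(f^*)\|\le w_j$. So $f^*$ satisfies (4) for the LLA problem, and uniqueness gives $\hat f^{(1)}=f^*$.

**Part (a).** We show that the event in (b) has probability tending to one. Its first condition follows from the hypothesis on $f^{\rm init}$. For the second, let $\xi=g_n(f_0)=\mathbb E_n[\epsilon\Phi]$. By (1), $\xi$ is centered and $\mathbb E[\epsilon^2]\le M^2$. Hence $\mathbb E\sum_j\|\xi_j\|\le pKM/\sqrt n=o(\lambda_1)$.

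The quadratic $\mathcal L_n$ is minimized at $f^*$ over the subspace $\mathcal M_S$, which contains $f_0$. It is minimized at $f^{\rm init}$ over $\mathcal M$. These two facts and convexity give, in order,
$$
\tfrac12\|f_0-f^*\|_n^2\le\mathcal L_n(f_0)-\mathcal L_n(f^*)\le\mathcal L_n(f_0)-\mathcal L_n(f^{\rm init})\le\langle\lambda_2f_0-\xi,\,f_0-f^{\rm init}\rangle .
$$
The right side is at most $\big(\lambda_2|S|B+\sum_j\|\xi_j\|\big)\|f_0-f^{\rm init}\|_\infty=o_p(\lambda_1^2)$. Since $g_n(f^*)=\xi+\mathbb E_n[(f_0-f^*)(X)\Phi]$, we conclude that
$$
\max_{j\notin S}\|g_{nj}(f^*)\|\le\max_j\|\xi_j\|+K\|f_0-f^*\|_n=o_p(\lambda_1).
$$
Part (b) completes the proof. ∎

### S5 The Example in Remark 1

Let $X_1$ and $W$ be independent and uniform on $\{-1,1\}$, and put $X_2=(X_1+W)/2$. Take $Y=X_1$ in $\Omega_Y=\{-1,1\}\subset\mathbb R$, with $y=-1$ and $y_0=1$, so that $U=4X_1$. Use linear kernels, identifying each $\mathcal M_j$ with $\mathbb R$. Then
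$$
f_0=(4,0),\qquad S=\{1\},\qquad \epsilon=0,\qquad \Sigma_{11}=1,\qquad \Sigma_{21}=\tfrac12 .
$$
Choose $\lambda_2=n^{-1/5}$, $\lambda_1=2\lambda_2$, $\gamma=1/2$ and $C=3/2$. We have
$$
\Sigma_{21}R=\frac1{2(1+\lambda_2)}<1-\gamma,\qquad \frac{\lambda_1}{\lambda_2}>C\,\frac{1-\gamma}{\gamma},\qquad \frac{\sqrt n\lambda_2^2}{p}\to\infty,\qquad \lambda_1DR\to0 .
$$
The kernels are bounded by $1$, and $\mathbb E[f_{01}(X_1)^2]=16$. Thus Assumptions 4–9 of Yang et al. hold, except that the constant bounding $\|f_0\|$ exceeds $C$.

If $\hat f_2=0$, then $X_1^2=1$ gives $\hat f_1=(4-\lambda_1)/(1+\lambda_2)$. Lemma 1 then requires
$$
1\ge\frac{|g_{n2}(\hat f)|}{\lambda_1}=\frac{(4-\hat f_1)\,|\mathbb E_n[X_1X_2]|}{\lambda_1}=\frac{3\,|\mathbb E_n[X_1X_2]|}{1+\lambda_2}.
$$
The right side converges in probability to $3/2$. Therefore $\mathbb P(2\in\hat S)\to1$. ∎
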